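# Limits of Max-based Normalization for Low-bit Optimizer States

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit optimizers divide each state entry by a scale before rounding it. The 4-bit optimizers of Li, Chen and Zhu compute this scale from maxima over blocks, or over rows and columns, and leave the combination of the two for future work. We determine the worst-case benefit of every such combination. Consider any fixed family of weighted, possibly overlapping maxima, with one maximum per $B$ entries. On nonnegative rank-one tensors of fixed order $p\ge2$ with all sides at least $B$, the best worst-case ratio of total scale to total magnitude is $\Theta(B/\log^pB)$. Plain blocks give $O(B)$ on all tensors. For matrices and data-independent mappings, no such normalization improves on plain blocks by more than a constant number of bits, as measured by the worst-case AdaGrad regret bound at any relative accuracy between $1/B$ and $1$. Without momentum and with a fixed zero-free mapping, the actual regret can exceed the full-precision guarantee by a factor $\Omega(\sqrt B/\log B)$ on gradients with constant rank-one magnitudes. On this class of gradients, SM3 with an optimal cover attains the same order.

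## 1 Introduction

Storing optimizer states in a few bits removes a large part of the memory cost of training. A quantizer for these states has two components. The *normalization* divides each entry by a scale, and the *mapping* rounds the quotient to one of $2^b$ levels. Scales are kept in high precision, so only a few can be stored.

Dettmers et al. [1] store one maximum per block of 2048 entries. Li, Chen and Zhu [2] reach 4 bits with three changes. They shrink the blocks to 128 entries and remove zero from the second-moment mapping. They also introduce *rank-1 normalization*, in which the scale of an entry is the smaller of its row maximum and its column maximum. They suggest combining it with blocks, and argue that a strong normalization and a strong mapping can substitute for each other. The same design question arises for SM3 [3], which stores maxima over an arbitrary cover of the parameters.

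In this work, we ask how far a better choice of maxima can go. We allow any sets, overlaps and weights, and we test them on tensors of rank exactly one. This is the model behind factorized second moments [4]. It describes the expected squared per-example gradient of a linear layer whose input and backpropagated signal are independent.

We find that even on these tensors the possible gain over plain blocks is only polylogarithmic, and we determine its order (Theorem 1). The lower bound comes from one distribution of rank-one tensors that is hard for all normalizations with a given budget. The matching cover uses tiles whose aspect ratios vary across the tensor, together with a few hash partitions.

We then study the second moment of a matrix parameter. A better data-independent mapping does not remove the obstruction (Theorem 2). The obstruction also appears in the regret of the quantized optimizer itself, when it is run without momentum and with a zero-free mapping (Theorem 3). Finally, a classical inequality shows that scales which are not max-based can do much better on low-rank matrices (Proposition 4).

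## 2 Preliminaries

### 2.1 A Framework for Max-based Normalization

Let $x$ be a nonnegative tensor of shape $n_1\times\dots\times n_p$, with $N$ entries indexed by $u=(i_1,\dots,i_p)$. It has *rank one* if $x_u=\prod_r a^{(r)}_{i_r}$ for nonzero nonnegative vectors $a^{(r)}$. Powers, quotients and inequalities of tensors are entry-wise.

A *max-based normalization* is specified by nonzero weight tensors $\omega^1,\dots,\omega^k\ge0$ that do not depend on $x$. Every entry must have positive weight in at least one of them. The stored statistics and the resulting scales are

$$
y_l(x)=\max_u\ \omega^l_u x_u,\qquad s_u(x)=\min_{l:\ \omega^l_u>0}\frac{y_l(x)}{\omega^l_u}.
$$

It has *budget* $B$, a positive integer, if $k\le N/B$. A normalization with weights in $\{0,1\}$ is a *cover*. Per-tensor, per-row, block-wise and rank-1 normalization are covers, and so is any union of them.

The map $s$ is monotone and positively homogeneous, and $s(x)\ge x$. It is also the smallest safe scale that can be computed from the statistics. Indeed, raising the single entry $x_u$ to $s_u(x)$ changes no statistic. Hence any rule that sees only the statistics, and never overflows on tensors of rank at most two, must return at least $s(x)$ on a rank-one $x$.

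### 2.2 Measuring Quality

**Normalization.** The *inflation* of the scales on $x\neq0$ is

$$
K(x)=\frac{\sum_u s_u(x)}{\sum_u x_u}.
$$

The scale of $x^q$ under the weights $\omega^q$ is $s(x)^q$, so one analysis covers both moments. For $x=m^2$, inflation compares the total squared step of a uniform quantizer with the energy of the first moment. For $x=\sqrt v$, it measures the total height of the floor that a zero-free mapping places under the denominator of the update. Plain blocks, meaning $\lfloor N/B\rfloor$ disjoint blocks of nearly equal size, have $K\le2B$ on every tensor.

**Mapping.** A *fixed $b$-bit mapping* is a set $\mathcal T$ of at most $2^b$ nonnegative levels that does not depend on $x$. Each entry is stored as some $\hat x_u\in s_u\mathcal T$. For $x=\sqrt v$ we use the cost

$$
\rho=\frac{\sum_u(\hat x_u+x_u^2/\hat x_u)}{2\sum_u x_u}\ \ge\ 1,\qquad\text{with }0/0=0 .
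$$

This cost comes from the standard AdaGrad bound [5]. On a box of side $D$, projected updates with step $\eta g_t/H_t$ and entry-wise nondecreasing $H_t$ satisfy

$$
\mathrm{Regret}\le\frac{D^2}{2\eta}\sum_uH_{T,u}+\frac\eta2\sum_{t,u}\frac{g_{t,u}^2}{H_{t,u}} .\tag{1}
$$

With $x_u^2=\sum_tg_{t,u}^2$ and $\eta=D$, the cost $\rho$ is the factor lost in (1) by using $H_t=\hat x$ in place of $H_t=x$. Storing a positive entry as zero gives $\rho=\infty$, which reflects the zero-point problem of [2].

## 3 Choosing the Normalization

We start with the combination suggested in [2]. Take an $n\times n$ matrix with $n$ divisible by 128, and store all row maxima, column maxima and maxima of row-wise blocks of size 128. Let $x=a\,a'^{\top}$. The vector $a$ has one entry equal to 1, the vector $a'$ has one such entry in each block, and all other entries of both equal $1/128$. Every stored maximum is at least $1/128$, so

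$$
K(x)\ge\frac{64}{1+128/n}.
$$

This exceeds 62 at $n=4096$, whereas the blocks alone never have inflation above 128. Other sets would handle this example better. The next theorem accounts for all choices.

**Theorem 1.** *Let $B\ge8$.*

*(a) Every max-based normalization of order-$p$ tensors with budget $B$ has a positive rank-one tensor $x$ with*
$$
K(x)\ge\frac{B}{\mathrm e\,\ln^pB}.
$$

*(b) If $p\ge2$ and $\min_r n_r\ge B$, there is a cover with budget $B$ such that every rank-one tensor satisfies*
$$
K(x)\le C_p\frac{B}{\ln^pB},
$$
*where $C_p$ depends only on $p$.*

*(c) Without the rank restriction, every max-based normalization with budget $B$ has a tensor with $K(x)\ge B/4$.*

Rank-one structure is therefore worth a factor of order $\log^2B$ for matrices, and one more logarithm for each further axis. Part (c) is a Bloom-filter argument in the spirit of [6], included for comparison. It shows that $p\ge2$ is necessary in (b), because every vector has rank one.

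The hard tensors in (a) have heavy-tailed factors, and so contain outlier rows and columns at every density at once. Wide sets meet the rare large columns, tall sets meet the rare large rows, and square sets meet products of moderate outliers. Serving all shapes costs only a factor $\ln B$ of mass per axis. The cover in (b) forces every hard tensor to pay this cost.

## 4 Compressing Second Moment

### 4.1 Choosing the Mapping

Large scales would be harmless if the normalized entries clustered near a few levels. We show that no max-based normalization can guarantee this. Define

$$
\Psi(z)=\frac{\cosh z-1-z^2/2}{z^2}\ \ge\ \frac{z^2}{24}.
$$

**Theorem 2.** *(a) There is an absolute constant $c>0$ with the following property. Let $B\ge128$. For every max-based normalization of matrices with budget $B$ and every fixed $b$-bit mapping, there is a positive rank-one matrix on which every choice of codes has*
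$$
\rho\ge1+c\,\Psi\!\left(\frac{\ln(B/41)}{2^{b+1}}\right).
$$

*(b) For every $K\ge1$, $\varepsilon\in(0,1]$ and $b\ge0$, there is a fixed $b$-bit mapping that achieves*
$$
\rho\le(1+\varepsilon)\cosh\!\left(\frac{\ln(K/\varepsilon)}{2^{b+1}}\right)
$$
*for every tensor $x$ and all scales $s\ge x$ with inflation at most $K$.*

Part (b) uses logarithmically spaced levels, as in SOLO [7]. Applying it to plain blocks gives two consequences for the best max-based normalization and fixed mapping on rank-one matrices.

1. For fixed $b$ and $B\to\infty$, the optimal worst-case cost is $B^{2^{-(b+1)}+o(1)}$. In particular, for fixed $b\ge1$ and large $B$, plain blocks with $b$ bits beat every max-based normalization with $b-1$ bits.
2. For $1/B\le\varepsilon\le1$, the least bitwidth that guarantees $\rho\le1+\varepsilon$ is
$$
\log_2\ln B+\tfrac12\log_2(1/\varepsilon)+O(1).
$$
The lower bound uses $\Psi(z)\ge z^2/24$. The upper bound is (b) with $\varepsilon/3$ and $K=2B$.

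Plain blocks attain both results on all matrices, of any rank.

### 4.2 The Cost of Excluding Zero

We now analyze the optimizer itself, including its repeated quantization. On the box $[-D/2,D/2]^{n\times m}$, consider

$$
\hat v_t=(1-\lambda_t)\tilde v_{t-1}+\lambda_tg_t^2,\qquad
\theta_{t+1}=\mathrm{clip}\Big(\theta_t-\frac{\eta\,g_t}{\sqrt{t\,\hat v_t}}\Big),\qquad
\tilde v_t=Q(\hat v_t).\tag{2}
$$

We make the following assumptions.

1. (Averaging) $\lambda_1=1$, and $0<\lambda_t\le2/3$ for $t\ge2$.
2. (Zero-free mapping) $Q$ applies a max-based normalization, rounds to levels in $[\zeta,1]$ for some $\zeta>0$, and multiplies back by the scale.
3. (Rounding) The normalized value 1 is stored exactly. The rounding rule is otherwise arbitrary.

The choice $\lambda_t=(1-\beta_2)/(1-\beta_2^t)$ with $\beta_2\in[1/2,1)$ gives the compressed Adam of [2], with $\beta_1=0$, no stabilizer, projection, and step size $\eta/\sqrt t$. Its Linear mapping has $\zeta=2^{-b}$. The choice $\lambda_t=1/t$ with the single level 1 gives projected SM3-II [3].

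Suppose $|g_t|=x$ for all $t$, and write $G=D\sqrt T\sum_ux_u$. By (1), the uncompressed method with $\eta=D/\sqrt2$ has regret at most $\sqrt2\,G$.

**Theorem 3.** *Let $B\ge8$.*

*(a) For every max-based normalization of $n\times m$ matrices with budget $B$, there are a positive rank-one matrix $x$ and a number $T_0$ such that the following holds. Under Assumptions 1–3, for every $\eta>0$ and every $T\ge T_0$ divisible by 4, there are linear losses with $|g_t|=x$ on which (2) has*
$$
\mathrm{Regret}\ge\frac{\zeta^{1/4}}{42}\cdot\frac{\sqrt B}{\ln B}\,G .
$$
*If the rounding is randomized, the signs of the gradients may depend on the iterates.*

*(b) If $\min(n,m)\ge B$, there are a cover with budget $B$ and a learning rate for which projected SM3-II has regret $O(\sqrt B/\ln B)\,G$ whenever $|g_t|=x$ for a fixed rank-one $x$.*

Thus, with any max-based normalization, the Linear mapping needs $b\ge2\log_2B-O(\log\log B)$ bits to stay within a constant of the full-precision guarantee. Part (a) holds even if the learning rate is tuned to $x$ and $T$.

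### 4.3 Factorized Scales

A small number of scales is not itself the obstruction. Suppose we normalize each row by its sum before taking column maxima. After discarding zero rows and columns, set

$$
r_i=\sum_jx_{ij},\qquad c_j=\max_i\frac{x_{ij}}{r_i},\qquad s_{ij}=r_ic_j .
$$

This stores $n+m$ numbers, as rank-1 normalization does, and $s\ge x$ for every matrix.

**Proposition 4.** *If $x=|A|^q$ for a real matrix $A$ of rank $R$ and some $0<q\le2$, these scales have inflation at most $R$.*

This is the known total-sensitivity bound from Lewis's change of density [8, 9], read as a statement about normalization. On rank-one $n\times n$ matrices it gives inflation 1. By Theorem 1, every max-based normalization with the same $2n$ scales has worst-case inflation $\Omega(n/\log^2n)$ on those matrices. Together with Theorem 2(b), it stores a rank-$R$ second moment at constant cost using $\log_2\ln(2R)+O(1)$ bits per entry, for any $n$ and $m$.

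## 5 Related Work

**Low-bit optimizer states.** The formats we study come from [1, 2]. SOLO [7] analyzes how rounding interacts with moving averages. Tang et al. [10] prove convergence under an entry-wise relative error assumption. H. Li et al. [11] study the choice of rounding coordinate, with a one-step analysis and a scalar example. They also observe that a positive floor suppresses large preconditioner entries. Theorem 3 shows that, in the worst case, no choice of maxima avoids this effect.

**Covers and scales.** The closest work is SM3 [3]. It proves a regret upper bound for each cover and argues informally that a cover should match the activation pattern. Recent lower bounds concern group scaling in weight calibration [12] and dithered matrix products [13]. We know of no earlier lower bound over all overlapping covers for rank-one inputs, and no earlier optimal cover for them.

**Techniques.** Dividing by exponential variables to turn maxima into sums is the idea behind max-stable sketches [14]. We use it to build a hard input. Lemma 3 is the usual random construction of a list-disjunct family [15]. Treating large values by expansion and small values by a net follows Kahn and Szemerédi [16].

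## 6 Conclusions, Limitations, and Broader Impact

We determined, up to constants, the best worst-case inflation of max-based normalization on rank-one tensors whose sides are at least $B$. Combining blocks, rows and columns, or using any other fixed maxima, gains at most a polylogarithmic factor over plain blocks. A larger worst-case gain requires a different kind of scale.

**Limitations.** The results are worst-case, and we report no experiments. The constants make the general bounds numerically weak at $B=128$, and the optimal cover is not explicit. Data-dependent sets, clipping and rotations lie outside the model. Theorem 2(a) does not cover mappings fitted to each tensor. Theorem 3 excludes momentum. Proposition 4 concerns a single quantization, not its repeated use in (2).

**Broader Impact.** This work is theoretical. It may help direct the design of memory efficient optimizers, and it does not contradict the empirical results of [2].

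## A Theoretical Analysis

### A.1 Proof of Theorem 1

We use three lemmas. The first gives the lower bound and the other two give the cover. Throughout, $C$ denotes constants that depend only on $p$.

**Lemma 1.** *Let $\xi_u=\prod_r1/Z^{(r)}_{i_r}$, where the $Z^{(r)}_i$ are independent standard exponentials. Every max-based normalization with $k$ statistics satisfies $\mathbb E\sum_u1/s_u(\xi)\le k$.*

*Proof.* Rescaling a weight tensor does not change $s$, so assume that each sums to 1. We show by induction on $p$ that every such statistic $y$ has $\mathbb E[1/y]\le1$. For $p=0$ we have $y=1$.

For $p\ge1$, let $W_i$ be the total weight of slice $i$ along the first axis, and ignore slices with $W_i=0$. Let $Y_i$ be the statistic formed from the remaining $p-1$ factors, using the weights of that slice divided by $W_i$. Then $1/y=\min_iZ^{(1)}_i/(W_iY_i)$. Given the remaining factors, this is exponential with rate $\sum_iW_iY_i$. By convexity and induction,

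$$
\mathbb E\frac1y=\mathbb E\frac1{\sum_iW_iY_i}\le\sum_iW_i\,\mathbb E\frac1{Y_i}\le1 .
$$

Finally, $1/s_u=\max_l\omega^l_u/y_l\le\sum_l\omega_u^l/y_l$. Sum over $u$ and take expectations. ∎

**Lemma 2.** *Let $a\in\mathbb R_{\ge0}^{2^H}$, and let $I_k(i)$ be the dyadic interval of length $2^k$ containing $i$. Put*
$$
z_k(i)=\Big(2^{-k}\max_{I_k(i)}a\Big)^{1/2},\qquad F(i)=\sum_{k=0}^Hz_k(i).
$$
*Then $\sum_iF(i)^2\le34(H+1)\sum_ia_i$.*

*Proof.* Choose $i$ uniformly, and let $\bar a$ be the mean of $a$. Since a maximum is at most a sum, $\mathbb Ez_k^2\le\bar a$.

In each dyadic interval of length at least 2, mark exactly one half that attains its maximum. Let $W_k$ indicate that $I_k(i)$ is marked, so $W_H=0$. Following marked halves downward is a bijection from unmarked intervals to positions, and it ends at a maximizer of the starting interval. Hence $\mathbb E\sum_k(1-W_k)z_k^2=\bar a$. By Cauchy–Schwarz, $P=\sum_k(1-W_k)z_k$ satisfies $\mathbb EP^2\le(H+1)\bar a$.

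Given $I_{k+1}(i)$, the variable $2W_k-1$ is a fair sign. So $M=\sum_{k<H}(2W_k-1)z_{k+1}$ has orthogonal terms, and $\mathbb EM^2\le H\bar a$.

A marked half has the same maximum as its parent, so $W_kz_k=\sqrt2\,W_kz_{k+1}$ for $k<H$. It follows that

$$
F=P+\frac1{\sqrt2}\sum_{k<H}z_{k+1}+\frac M{\sqrt2}\le P+\frac F{\sqrt2}+\frac M{\sqrt2}.
$$

Rearranging and taking $L^2$ norms gives $\mathbb EF^2\le(3+2\sqrt2)^2(H+1)\bar a\le34(H+1)\bar a$. ∎

**Lemma 3.** *Let $N\ge B^2$ and $\tau=B^{1+1/(4p)}$, with $B$ sufficiently large in terms of $p$. There is a cover with at most $N/(2B)$ sets whose scales $s''$ satisfy $\sum_u(s''_u(x)-\tau)_+\le2N$ for every $x\ge0$ with $\sum_ux_u=N$.*

*Proof.* Let $d=12p+2$ and $M=\lfloor N/(2dB)\rfloor\ge N/(4dB)$. Take the nonempty buckets of $d$ independent, fully random maps from the entries to $\{1,\dots,M\}$. Say that a set $U$ *captures* an entry if all $d$ buckets of that entry meet $U$.

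Fix $1\le j\le N/\tau$, so that $j/M\le4dB^{-1/(4p)}$. The probability that some set of size $j$ captures $j$ entries outside itself is at most

$$
\binom Nj^2\Big(\frac jM\Big)^{dj}\le\Big[\Big(\frac{\mathrm eN}M\Big)^2\Big(\frac jM\Big)^{d-2}\Big]^j\le\Big(\frac CB\Big)^j .
$$

For large $B$ these probabilities sum to less than 1. Fix maps for which none of the events occurs.

For $t\ge\tau$, the set $\{x>t\}$ has size at most $N/\tau$, and the entries it captures are exactly $\{s''>t\}$. Thus $|\{s''>t\}|\le2|\{x>t\}|$. Integrating over $t\ge\tau$ proves the claim. ∎

*Proof of Theorem 1(a).* Let $\gamma=1-1/\ln B\in(1/2,1)$ and $x=\xi^\gamma$. This tensor is positive and has rank one, and

$$
\mathbb Ex_u=\Gamma(1-\gamma)^p\le\ln^pB.\tag{3}
$$

Lemma 1, applied with the weights $\omega^{1/\gamma}$, gives

$$
\frac1N\sum_u\mathbb E\,s_u(x)^{-1/\gamma}\le\frac1B.\tag{4}
$$

The function $t\mapsto t^{-\gamma}$ is convex and decreasing, so $\frac1N\sum_u\mathbb Es_u(x)\ge B^\gamma=B/\mathrm e$. Comparing with (3), some realization has the claimed inflation. ∎

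*Proof of Theorem 1(b).* Plain blocks suffice for bounded $B$, so assume that $B$ is large.

**Step 1: random tiles.** Let $h$ be the least integer with $2^{ph}\ge4p\,2^pB$, and set

$$
J=\lfloor h/(4p)\rfloor,\qquad H=h+J,\qquad h_0=h-(p-1)J .
$$

Since $p\ge2$, we have $2^H\le(CB)^{9/16}\le B$. Pad axis $r$ with zeros to a length $n_r'\le2n_r$ divisible by $2^H$, and split the padded grid into cubes of side $2^H$.

For $\kappa\in\{0,\dots,J\}$, a tile of shape $\kappa$ is a product of dyadic intervals of lengths $2^{k_r(\kappa)}$, where

$$
k_r(\kappa)=h+\kappa\quad(r<p),\qquad k_p(\kappa)=h-(p-1)\kappa .
$$

Each $k_r$ is injective with values in $[h_0,H]$, and each tile has volume $2^{ph}$. Every cube independently draws $2p$ independent uniform shapes and is tiled once with each. This uses at most $2p\,2^pN/2^{ph}\le N/(2B)$ sets. Let $s'$ denote their scales.

**Step 2: one tensor.** Fix a rank-one $x$ on the padded grid. Define $z_k^{(r)}$ and $F_r$ by applying Lemma 2 to each segment of length $2^H$ of the $r$-th factor. The maximum over the tile of shape $\kappa$ through $u$ equals $2^{ph}\prod_rz^{(r)}_{k_r(\kappa)}(i_r)^2$.

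Bound the minimum of the $2p$ independent maxima by their geometric mean, and then apply Hölder's inequality:

$$
\mathbb Es'_u\le2^{ph}\Big(\mathbb E_\kappa\prod_rz^{(r)}_{k_r(\kappa)}(i_r)^{1/p}\Big)^{2p}
\le2^{ph}\prod_r\Big(\mathbb E_\kappa z^{(r)}_{k_r(\kappa)}(i_r)\Big)^2
\le2^{ph}\prod_r\frac{F_r(i_r)^2}{(J+1)^2}.
$$

Summing over $u$ and using Lemma 2 gives

$$
\mathbb E\sum_us'_u(x)\le2^{ph}\Big(\frac{34(H+1)}{(J+1)^2}\Big)^p\sum_ux_u\le\frac{CB}{\ln^pB}\sum_ux_u.\tag{5}
$$

**Step 3: a finite net.** By homogeneity, assume $\|a^{(r)}\|_1=n_r$ for each $r$, so that $\sum_ux_u=N$. Split axis $r$ into $q_r=n_r'/2^{h_0}$ dyadic intervals of length $2^{h_0}$. In each interval, round the maximum of $a^{(r)}$ up to a multiple of $2^{h_0}$. Place this value at the first position and set the other positions to zero.

Let $x^\circ$ be the product of the new factors. Every side of a tile is a union of these intervals, so $s'(x)\le s'(x^\circ)$.

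The $r$-th new factor is described by $q_r$ nonnegative integers with sum at most $2q_r$. Hence $\sum_ux^\circ_u\le4^pN$, and that factor has at most $\binom{3q_r}{q_r}\le8^{q_r}$ possible values. Since $n_r\le N/B$ and $N\ge B\,2^{h_0}$, the set $\mathcal N$ of possible $x^\circ$ satisfies

$$
t_0:=1+\ln|\mathcal N|\le\frac{CN}{B\,2^{h_0}} .
$$

**Step 4: all tensors.** Take $\tau$ as in Lemma 3. For fixed $x^\circ$, let $X=\sum_u\min(s'_u(x^\circ),\tau)$. This is a sum of independent contributions from the cubes, each in $[0,\Lambda]$ with $\Lambda=2^{pH}\tau$. The inequality $\mathrm e^t\le1+2t$ on $[0,1]$ gives $\mathbb E\,\mathrm e^{X/\Lambda}\le\mathrm e^{2\mathbb EX/\Lambda}$, and therefore

$$
\Pr[X\ge2\mathbb EX+\Lambda t_0]\le\mathrm e^{-t_0}.
$$

By a union bound, one choice of shapes avoids this event for all $x^\circ\in\mathcal N$. Since $pJ-h_0\le-h/2$,

$$
\Lambda t_0\le CN\,2^{ph}B^{1/(4p)}2^{-h/2}\le CNB^{1-1/(4p)} .
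$$

Together with (5), this gives $\sum_u\min(s'_u(x),\tau)\le CNB/\ln^pB$ for every normalized rank-one $x$.

Restrict the tiles to the original grid, discard empty ones, and add the cover of Lemma 3. The union has budget $B$, and its scales satisfy

$$
s=\min(s',s'')\le\min(s',\tau)+(s''-\tau)_+ .
$$

Summing over the entries completes the proof. ∎

*Proof of Theorem 1(c).* Let the entries be independent Bernoulli variables with mean $2/B$. For each $l$, list the entries in decreasing order of $\omega^l$. Call an entry *exposed* if it precedes the first 1 in some list; if there is no 1, all entries are exposed. The expected number of exposed entries is at most $kB/2\le N/2$.

Every other entry has $y_l\ge\omega^l_u$ for all $l$, and hence $s_u\ge1$. So $\mathbb E\sum_us_u\ge N/2$, while $\mathbb E\sum_ux_u=2N/B$. ∎

### A.2 Proof of Theorem 2

*Proof of (a).* Use the random matrix $x=a\,a'^\top$ from the proof of Theorem 1(a). Its entries are positive, so a zero level has infinite cost and can be discarded. Write $L=2^b$ and $\ell=\ln(B/41)$, and define

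$$
\psi(t)=\cosh\big(\mathrm{dist}(t,\ln\mathcal T)\big)-1 .
$$

Every choice of codes satisfies

$$
(\rho-1)\sum_ux_u\ge\sum_ux_u\,\psi\big(\ln(x_u/s_u)\big).\tag{6}
$$

**Step 1: most scales start high.** For $u=(i,j)$, let $\sigma_u$ be the value of $s_u$ when $a_i$ and $a_j'$ are replaced by 1. The event $\{a_i\le1,\ a'_j\le1\}$ has probability $\mathrm e^{-2}$, is independent of $\sigma_u$, and implies $s_u\le\sigma_u$. So (4) gives $\mathbb E\sigma_u^{-1/\gamma}\le\mathrm e^2/B$ for a uniformly random $u$. By Markov's inequality, with probability at least $1/2$,

$$
\sigma_u\ge\Big(\frac B{2\mathrm e^2}\Big)^\gamma\ge\frac B{2\mathrm e^3}\ge\mathrm e^\ell .
$$

Condition on $u$ and on all factor entries except $a_i$ and $a'_j$, and suppose that this inequality holds.

**Step 2: the normalized entry sweeps an interval.** For $h\in[0,\ell]$ and $t\in[0,\ell-h]$, let $U_h(t)$ be $\ln(x_u/s_u)$ evaluated at $a_i=\mathrm e^{h+t}$ and $a'_j=\mathrm e^t$. Monotonicity of $s$ gives $U_h(0)\le h-\ell$.

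As a function of $t$, $\ln s_u$ is a minimum of maxima of affine functions with slopes 0, 1 or 2. The only one with slope 2 is $\ln x_u$. So $U_h$ is continuous and piecewise linear with slopes in $\{0,1,2\}$, and its slope is 0 only where $U_h=0$.

Either $U_h$ reaches 0, or its slope is at least 1 throughout. In both cases its range contains an interval $I$ of length $\ell-h$. The points within distance $r$ of $\ln\mathcal T$ have measure at most $2Lr$. With $z_h=(\ell-h)/(2L)$, we obtain

$$
\int_0^{\ell-h}\psi(U_h(t))\,dt\ge\frac12\int_I\psi\ge\frac12\int_0^{z_h}(\ell-h-2Lr)\sinh r\,dr=L(\sinh z_h-z_h).
$$

**Step 3: integration.** The density of $\ln a_i$, and of $\ln a_j'$, is $f(t)=\gamma^{-1}\mathrm e^{-t/\gamma}\exp(-\mathrm e^{-t/\gamma})$. Since $1/\gamma-1\le2/\ln B$, we have $\mathrm e^tf(t)\ge\mathrm e^{-3}$ on $[0,\ln B]$. The conditional expectation of the $u$-th term on the right of (6) is therefore at least

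$$
\mathrm e^{-6}\int_0^\ell L(\sinh z_h-z_h)\,dh=\frac{\mathrm e^{-6}\ell^2}2\,\Psi\Big(\frac\ell{2L}\Big).
$$

By Step 1, the right side of (6) has expectation at least $N\mathrm e^{-6}\ell^2\Psi(\ell/(2L))/4$. For $B\ge128$ we have $\ell\ge\frac15\ln B$. Comparing with (3) proves the claim with $c=\mathrm e^{-6}/100$. ∎

*Proof of (b).* Put $z=\ln(K/\varepsilon)/2^{b+1}$, and use the levels $\mathrm e^{-(2q-1)z}$ for $q=1,\dots,2^b$. If $x_u\ge\varepsilon s_u/K$, some code is within a factor $\mathrm e^z$ of $x_u$, so $\frac12(\hat x_u+x_u^2/\hat x_u)\le x_u\cosh z$. Otherwise the lowest level, which equals $\varepsilon\mathrm e^z/K$, makes this quantity at most $(\varepsilon s_u/K)\cosh z$. Sum over $u$ and use $\sum_us_u\le K\sum_ux_u$. ∎

### A.3 Proof of Theorem 3

*Proof of (a).* Let $\omega$ be the weights used for the second moment, and let $s$ denote scales under the weights $\sqrt\omega$. Then $s(x)^2$ is the scale of $x^2$ under $\omega$.

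**Step 1: the matrix.** Theorem 1(a) gives a positive $x^0=a\,a'^\top$ with inflation at least $K_0=B/(\mathrm e\ln^2B)$. Let $(i,j)$ maximize $\omega^1$. Replace $a_i$ by $\|a\|_1$ and $a'_j$ by $\|a'\|_1$, and call the new product $x$.

Then $x\ge x^0$, $\sum_ux_u\le4\sum_ux^0_u$ and $x_{ij}=\sum_ux^0_u$. The entry $(i,j)$ maximizes both $x$ and $\omega^1$, so $s_{ij}(x)=x_{ij}$. Writing $s=s(x)$, we get

$$
\Big(\sum_us_u\Big)\Big(\sum_u\frac{x_u^2}{s_u}\Big)\ge K_0\Big(\sum_ux^0_u\Big)^2\ge\frac{K_0}{16}\Big(\sum_ux_u\Big)^2.\tag{7}
$$

**Step 2: the state.** Suppose $|g_t|=x$ for all $t$. For each $l$, choose a maximizer $u_l$ of $\omega^l_ux_u^2$, so that $s_{u_l}=x_{u_l}$. We claim that $\hat v_t\le s^2$ for all $t$, with equality at every $u_l$. This holds at $t=1$.

Suppose it holds at time $t$. Since $\omega^l_us_u^2\le\omega^l_{u_l}x_{u_l}^2$ for all $u$, the tensor $\hat v_t$ has the same statistics as $x^2$. Its scale is therefore $s^2$. By Assumptions 2 and 3, $\zeta s^2\le\tilde v_t\le s^2$, with equality on the right at every $u_l$. Averaging with $x^2$ proves the claim at time $t+1$. By Assumption 1, it also gives $\hat v_{t+1}\ge\zeta s^2/3$.

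Put $\delta_u=\eta x_u/(s_u\sqrt T)$. Before clipping, coordinate $u$ moves by at least $\delta_u$ in every round. It moves by at most $\sqrt{6/\zeta}\,\delta_u$ in rounds $t>T/2$.

**Step 3: the signs.** We treat each coordinate separately. Split the first $T/2$ rounds into pairs. The first gradient of a pair pushes the iterate toward the farther endpoint, and the second gradient is its negative. Each pair costs the algorithm at least $x_u\min(\delta_u,D/2)$, and costs any fixed comparator zero.

In the last $T/2$ rounds, push toward the endpoint that is farther at the start of this phase, and take that endpoint as the comparator. Every such round has nonnegative regret. The distance to the comparator is at least $D/4$ for at least $\min\{T/2,\ D\sqrt{\zeta/6}/(4\delta_u)\}$ rounds. So the regret of coordinate $u$ is at least

$$
\min\Big\{\frac{x_uDT}8,\ \frac{\eta\sqrt T}4\cdot\frac{x_u^2}{s_u}\Big\}+\min\Big\{\frac{x_uDT}8,\ \frac{D^2\sqrt{\zeta T/6}}{16\eta}\,s_u\Big\}.
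$$

If any of these minima equals $x_uDT/8$, the total regret is at least $DT\min_ux_u/8$. This exceeds the claimed bound for $T\ge T_0$, where $T_0$ depends only on $x$ and $B$. Otherwise, sum over $u$ and apply the AM–GM inequality and (7):

$$
\mathrm{Regret}\ge\frac{(\zeta/6)^{1/4}\sqrt{K_0}}{16}\,G\ge\frac{\zeta^{1/4}\sqrt B}{42\ln B}\,G .\qquad∎
$$

*Proof of (b).* Use the cover of Theorem 1(b), and let $K=C_2B/\ln^2B$. With $\lambda_t=1/t$ and the single level 1, the induction in Step 2 gives $t\hat v_t=(t-1)s^2+x^2$. This is nondecreasing in $t$ and lies between $tx^2$ and $ts^2$. By (1),

$$
\mathrm{Regret}\le\Big(\frac{D^2K}{2\eta}+\eta\Big)\sqrt T\sum_ux_u .
$$

The choice $\eta=D\sqrt{K/2}$ gives $\sqrt{2K}\,G$. ∎

### A.4 Proof of Proposition 4

We follow Lewis's determinant argument [8]. Write $A_{ij}=\langle z_i,\phi_j\rangle$, where the nonzero vectors $\phi_j$ span $\mathbb R^R$. Maximize $\det M$ over positive semidefinite $M$ subject to $\sum_j\tau_j^q\le R$, where $\tau_j^2=\phi_j^\top M\phi_j$. The feasible set is compact. A maximizer is positive definite and makes the constraint tight.

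The Lagrange condition is $M^{-1}=\mu\sum_j\tau_j^{q-2}\phi_j\phi_j^\top$. Multiplying by $M$ and taking traces gives $\mu=1$.

Let $\nu_i^2=z_i^\top M^{-1}z_i$. Cauchy–Schwarz gives $|A_{ij}|\le\nu_i\tau_j$, and so

$$
\nu_i^2=\sum_j\tau_j^{q-2}A_{ij}^2\le\nu_i^{2-q}\sum_j|A_{ij}|^q=\nu_i^{2-q}\,r_i .
$$

Hence $x_{ij}\le\nu_i^q\tau_j^q\le r_i\tau_j^q$, which means $c_j\le\tau_j^q$. The inflation equals $\sum_jc_j$, which is at most $R$. ∎
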